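\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\idx}{\mathcal{I}}
\newcommand{\jdx}{\mathcal{J}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sat}{\textbf{sat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\sN}{\sigma_{NOD}}
\newcommand{\sL}{\sigma_{LTM}}

\title{\LARGE \bf Diminishing Returns and Their Failure under Feedback in the Nonlinear Opinion Dynamics Relaxation of the Linear Threshold Model}
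\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent uniform thresholds, the expected cascade size of the Linear Threshold Model (LTM) is submodular in the seed set on every network. We ask whether this law of diminishing returns survives the recently proposed relaxation of the LTM to Nonlinear Opinion Dynamics (NOD), in which inactive agents emit subthreshold signals. We prove that it survives on all acyclic networks, at every admissible coupling strength and for all concave threshold distribution functions. With feedback it can fail by an unbounded factor: for uniform thresholds, every admissible coupling and every $K$, there is a strongly connected network on which adding seeds multiplies the marginal value of another seed by more than $K$. Finally, for uniform thresholds and normalized weights, we show that the expected active fractions of the two models differ by $O(\sqrt{\gamma n\log n/k})$ on every network of $n$ agents, where $\gamma$ is the social coupling and $k$ the self-reinforcement gain. The resulting scale $\gamma/k\approx 1/n$ is sharp up to the logarithm.
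\end{abstract}

\section{Introduction}

The Linear Threshold Model (LTM) owes much of its use in network intervention to a theorem of Kempe, Kleinberg and Tardos \cite{kkt}. When thresholds are independent and uniform, the expected cascade size is submodular: a seed is worth no more after other seeds have been added. Greedy seeding therefore attains a fraction $1-1/e$ of the optimum \cite{nwf}. Mossel and Roch \cite{mr} extended the theorem to all monotone submodular activation rules. Neither result restricts the topology.

Belaustegui, Sinhmar, Kong, Hein and Leonard \cite{source} recently embedded the LTM in Nonlinear Opinion Dynamics (NOD) \cite{nod}, realizing each threshold as a saddle-node bifurcation. For fixed thresholds they showed that the NOD cascade contains the LTM cascade, and that generically the two coincide at small enough coupling. We ask whether their relaxation also inherits diminishing returns when thresholds are random. The difficulty is the subthreshold signal. An inactive agent rests on the lower branch of a fold, so its signal is strictly \textit{convex} in its input. The signal also depends on the agent's own threshold, which the arguments of \cite{kkt,mr} keep hidden until activation.

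Earlier extensions do not cover such signals. Submodularity is known for concave threshold distribution functions \cite{mr,klz} and for fractional external inputs \cite{demaine}, and higher-order analogues are known on acyclic networks \cite{chen}, but all these models have binary states. The continuous-state model of \cite{tl} is deterministic, and its agents are silent below threshold. Failures of submodularity such as those in \cite{st} start from an activation probability that is already non-submodular at a single node. In our counterexample every agent, and even every acyclic subnetwork, has diminishing returns.

We prove three results, each for all admissible values of the coupling $\gamma$ and gain $k$, and for independent thresholds.
\begin{enumerate}[label=\roman*)]
\item On acyclic networks with concave threshold distribution functions, the expected NOD cascade size has diminishing returns jointly in seeds and constant external inputs. Concavity is necessary.
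\item On strongly connected networks with uniform thresholds and normalized weights, the marginal value of a seed can grow by an arbitrarily large factor. The local-to-global principle of \cite{mr} thus fails for the relaxation.
\item For uniform thresholds and normalized weights, the expected cascade sizes of the two models differ by $o(n)$ on all networks if $\gamma/k=o(1/(n\log n))$. They can differ by a constant fraction of $n$ if $n\gamma/k\to\infty$.
\end{enumerate}

After the notation in Section~\ref{sec:not}, Sections~\ref{sec:ltm} and~\ref{sec:nod} describe the two models. Sections~\ref{sec:dag}, \ref{sec:fb} and~\ref{sec:all} prove the three results in order, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}
\textbf{Sets and vectors:} We write $[n]=\{1,\dots,n\}$ and $\R_\geq=[0,\infty)$. Vectors are ordered entry-wise, $\ones_\idx$ is the indicator vector of $\idx\subseteq[n]$, and $\ones=\ones_{[n]}$.
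\textbf{Functions:} $\Ind$ denotes an indicator, $x_+=\max(x,0)$, $\odot$ is the entry-wise product, and $\sat$ clips each entry to $[0,1]$. Logarithms are natural.
\textbf{Diminishing returns:} For a set function, $\sigma(v\mid\idx):=\sigma(\idx\cup\{v\})-\sigma(\idx)$. It is \textit{submodular} if $\sigma(v\mid\jdx)\leq\sigma(v\mid\idx)$ whenever $\idx\subseteq\jdx$ and $v\notin\jdx$. A function $G$ on a product of intervals is \textit{DR} if it is nondecreasing and $G(\bx+\bd)-G(\bx)$ is nonincreasing in $\bx$ for each $\bd\geq0$. By telescoping, it suffices to check vectors $\bd$ with one nonzero entry.

\section{The LTM with Random Thresholds}\label{sec:ltm}
A network is a matrix $A\in\R_\geq^{n\times n}$ with zero diagonal, where $A_{ij}$ is the weight of the edge $j\to i$. It is \textit{normalized} if $A\ones\leq\ones$. Throughout, the thresholds $\tau_i\in(0,1]$ are independent, with distribution functions $F_i$ on $\R_\geq$. \textit{Uniform thresholds} are uniform on $(0,1]$.

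Starting from a seed set $\idx$, the LTM activates agent $i$ once the weight it receives from active agents exceeds $\tau_i$. The final active set is $C_{LTM}(\idx)$, and $\sL(\idx):=\E|C_{LTM}(\idx)|$. If every $F_i$ is concave, $\sL$ is submodular on every network \cite{mr,klz}. We will use the live-edge representation.

\begin{proposition}[\cite{kkt}]\label{prop:live}
Let $A$ be normalized and the thresholds uniform. Let each $i\notin\idx$ independently point to $j$ with probability $A_{ij}$, and to nobody with the remaining probability. Then $C_{LTM}(\idx)$ has the law of the set of agents whose path of pointers reaches $\idx$.
\end{proposition}

\section{The NOD Relaxation}\label{sec:nod}
\subsection{Model Definition}
The relaxation in \cite{source} is the flow on $[0,1]^n$ given by
\begin{equation}\label{eq:nod}
\dot\bz=-\bz+\sat(\bmu\odot\bz+k\,\bz\odot\bz+\gamma A\bz+\bb),
\end{equation}
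with $\mu_i=1-2\sqrt{\gamma k\tau_i}$. The constant input $\bb\geq0$ is zero except in this section and the next.

\begin{definition}
The pair $(k,\gamma)$ is \textbf{admissible} if $k\geq1$, $\gamma>0$ and $\gamma k<1/4$. For $\bz(0)=\ones_\idx$, we set $C_{NOD}(\idx):=\{i\mid z_i(t)\to1\}$ and $\sN(\idx):=\E|C_{NOD}(\idx)|$.
\end{definition}

Admissibility says that \eqref{eq:nod} is a relaxation in the sense of \cite{source} for all thresholds in $(0,1]$. From now on we fix an arbitrary admissible pair and put
$$\eps:=\sqrt{\gamma/k}\in(0,1/2).$$

\subsection{The Terminal State}
Define the input $u_i(\bz):=(A\bz)_i+b_i/\gamma$ and the response
$$
f(u,\tau):=\begin{cases}\eps(\sqrt\tau-\sqrt{\tau-u}),&0\leq u\leq\tau,\\ 1,&u>\tau.\end{cases}
$$
The response is nondecreasing in $u$. For thresholds in $(0,1]$,
\begin{align}
\eps u/2\leq f(u,\tau)&\leq\eps\sqrt u\qquad(u\leq\tau),\label{eq:bounds}\\
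0\leq f(u+c,\tau+c)-f(u,\tau)&\leq\sqrt c\qquad\ \,(c\geq0).\label{eq:shift}
\end{align}
Call $\bx\in[0,1]^n$ \textit{closed} if $x_i=1$ for $i\in\idx$ and $x_i\geq f(u_i(\bx),\tau_i)$ for $i\notin\idx$.

\begin{proposition}\label{prop:fix}
The solution of \eqref{eq:nod} from $\ones_\idx$ converges to the least closed vector $\bar\bz$, and $\bar z_i=f(u_i(\bar\bz),\tau_i)$ for $i\notin\idx$.
\end{proposition}
\begin{proof}
By the Knaster--Tarski theorem, a least closed vector $\bar\bz$ exists and satisfies the stated equations. The $i$th argument of $\sat$ in \eqref{eq:nod} is non-negative and equals
$$z_i+k\left[(z_i-\eps\sqrt{\tau_i})^2+\eps^2(u_i-\tau_i)\right].$$
It exceeds $1$ at $z_i=1$, because $\mu_i+k>1$. So $\dot z_i=0$ exactly when $z_i=1$, or $u_i\leq\tau_i$ and $z_i=\eps(\sqrt{\tau_i}\pm\sqrt{\tau_i-u_i})$. Hence $\bar\bz$ is an equilibrium, and every equilibrium above $\ones_\idx$ is closed.

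The vector field is Lipschitz and cooperative, and $\dot\bz(0)\geq0$. By the comparison principle \cite{smith}, $\bz(t)$ is nondecreasing and stays below $\bar\bz$. Its limit is an equilibrium, so it is closed and must equal $\bar\bz$.
\end{proof}

\section{Diminishing Returns on Acyclic Networks}\label{sec:dag}
Although $f$ is convex below threshold, it is concave there when $u$ and $\tau$ increase together. Averaging over the threshold lets us exploit this.

\begin{lemma}\label{lem:one}
Let $\tau\in(0,1]$ have a concave distribution function, and let $g:[0,1]\to\R$ be nondecreasing and concave. Then $u\mapsto\E\,g(f(u,\tau))$ is nondecreasing and concave on $\R_\geq$.
\end{lemma}
\begin{proof}
The law of $\tau$ has a nonincreasing density, so it is a mixture of uniform laws on intervals $(0,L]$. It suffices to treat one of these. We may also take $g$ smooth, since its Bernstein polynomials are nondecreasing, concave and converge to it pointwise. For $u\leq L$, substituting $r=\tau-u$ shows that $L\,\E\,g(f(u,\tau))$ equals
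$$u\,g(1)+\int_0^{L-u}g(\eps\sqrt{r+u}-\eps\sqrt r)\,dr.$$
Its derivative on $(0,L)$ is
$$\big[g(1)-g(f(u,L))\big]+\int_0^{L-u}\frac{\eps\,g'(\eps\sqrt{r+u}-\eps\sqrt r)}{2\sqrt{r+u}}\,dr.$$
The bracket and the integrand are non-negative and nonincreasing in $u$, and the range of integration shrinks. The expectation is continuous in $u$ and constant for $u\geq L$, so the claim follows.
\end{proof}

We propagate this property along the network using closure properties familiar from the theory of stochastic directional concavity \cite{ss}.

\begin{theorem}\label{thm:dag}
(a) Let $A$ be acyclic and every $F_i$ concave. There is a DR function $G$ on $[0,1]^n\times\R_\geq^n$ such that $\sN(\idx)=G(\ones_\idx,\bb)$ for all $\idx$ and $\bb$. In particular, $\sN$ is nondecreasing and submodular.

(b) Conversely, if all thresholds have distribution function $F$, and $\sN$ is submodular on every acyclic network with $\bb=0$, then $F$ is concave.
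\end{theorem}
\begin{proof}
(a) First, if $G$ and all entries of $\psi$ are DR, then so is $G\circ\psi$. Indeed, let $\bx\leq\bx'$, and let $\Delta\geq\Delta'\geq0$ be the increments of $\psi$ along $\bd\geq0$ at $\bx$ and $\bx'$. Then
\begin{align*}
&G(\psi(\bx')+\Delta')-G(\psi(\bx'))\\
&\qquad\leq G(\psi(\bx)+\Delta')-G(\psi(\bx))\\
&\qquad\leq G(\psi(\bx)+\Delta)-G(\psi(\bx)).
\end{align*}
Second, if $G(\bx,z)$ is DR, then so is $(\bx,u)\mapsto\E\,G(\bx,f(u,\tau_i))$. Every second difference involving an entry of $\bx$ is non-positive for each fixed $\tau_i$, because $f$ is nondecreasing. Second differences in $u$ alone are non-positive by Lemma~\ref{lem:one}.

Number the agents so that $u_i$ depends only on $b_i$ and $z_1,\dots,z_{i-1}$. The operation $x\oplus y:=x+y-xy$ is DR on $[0,1]^2$. Fix an agent $v$, and define functions $G_i$ of $(\bchi,\bb,z_1,\dots,z_i)$, with $\bchi\in[0,1]^n$, by
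\begin{align*}
G_{v-1}&:=\chi_v\oplus F_v(u_v),\\
G_{i-1}&:=\E_{\tau_i}G_i\big(\bchi,\bb,z_1,\dots,z_{i-1},\chi_i\oplus f(u_i,\tau_i)\big).
\end{align*}
All are DR by the two closure properties. By Proposition~\ref{prop:fix} and independence, $G_0(\ones_\idx,\bb)=\Prob(v\in C_{NOD}(\idx))$. Summing over $v$ proves (a).

(b) Let three agents with no incoming edges feed a fourth with weights $x$, $d$ and $d$. Unseeded sources stay at zero. With $F^-(u):=\Prob(\tau<u)$, submodularity gives $F^-(x+2d)+F^-(x)\leq2F^-(x+d)$. A monotone midpoint-concave function is concave. So $F^-$ is concave, hence continuous on $(0,\infty)$ and equal to $F$.
\end{proof}

By \cite{nwf}, under the hypotheses of (a), $m$ greedy steps on $\sN$ attain at least $1-1/e$ of the best value achievable with $m$ seeds. Weak coupling is not required.

\section{Feedback Creates Increasing Returns}\label{sec:fb}
The counterexample combines two effects. An agent whose signal returns to it can stall just before a jump in that feedback, and the resulting loss is superlinear in the size of the jump. In addition, seeding one agent of a two-agent loop can increase the continuous part of the other's response. Thresholds are uniform in this section. We also randomize some weights, and fix their values at the end.

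\subsection{The Cost of a Jump in the Feedback}
For nondecreasing $\phi:[0,1]\to[0,1]$, put $w(y):=2y(1-\eps y)$ and
$$J(\phi):=\frac23\sum_{0<y<1}w(y)\big(\phi(y+)-\phi(y-)\big)^{3/2}.$$

\begin{lemma}\label{lem:hub}
Let $0<\eta<1/2$, let $\tau$ be a uniform threshold, and let $\beta$ be independent and uniform on $[0,1-\eta]$. Set $Z=\eps y$ for the least $y\in[0,\sqrt\tau]$ with $\eps y\geq f(\beta+\eta\phi(y),\tau)$, and $Z=1$ if there is no such $y$. Then, as $\eta\to0$,
$$(1-\eta)\,\E Z=c_\eta+\eta\Lambda(\phi)-\eta^{3/2}\big(J(\phi)+o(1)\big),$$
where $c_\eta$ does not depend on $\phi$ and $\Lambda$ is linear. The $o(1)$ term tends to zero for each $\phi$ and is bounded uniformly in $\phi$ and $\eta$.
\end{lemma}
\begin{proof}
Extend $\phi$ by constants outside $[0,1]$, and let $\theta=\sqrt\tau$, which has density $2\theta$. We have
\begin{equation}\label{eq:layer}
1-Z=(1-\eps\theta)\Ind(Z\leq\eps\theta)+\eps\int_0^\theta\Ind(Z\leq\eps x)\,dx.
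\end{equation}
For $y\in[0,\theta]$, the inequality $\eps y\geq f(u,\tau)$ means $u\leq2\theta y-y^2$. So for $x\leq\theta$, the quantity $(1-\eta)\Prob(Z\leq\eps x\mid\theta)$ is obtained by clipping to $[0,1-\eta]$ the number
\begin{align*}
B&:=\sup_{0\leq y\leq x}\big[2\theta y-y^2-\eta\phi(y)\big]\\
&\phantom{:}=2\theta x-x^2-\eta\phi(x)+R(x,\theta-x),
\end{align*}
where
$$R(x,d):=\sup_{0\leq t\leq x}\big[\eta(\phi(x)-\phi(x-t))-t^2-2dt\big]\geq0.$$
Since $\theta x-\eta\leq B\leq\tau$, clipping changes $B$ by at most $\eta$, and only if $\theta x<\eta$ or $\tau>1-\eta$. Ignoring it changes the expectation of \eqref{eq:layer} by $O(\eta^2)$.

Only $t\leq t_d:=\min(\sqrt\eta,\eta/(2d))$ matters in $R(x,d)$. Therefore
\begin{equation}\label{eq:R}
\int_0^1R(x,d)\,dx\leq\eta\int_0^1[\phi(x)-\phi(x-t_d)]\,dx\leq\eta t_d.
\end{equation}
Integrating over $d=\theta-x$, the contribution of $R$ to the last term of \eqref{eq:layer} is $O(\eta^2\log(1/\eta))$. Up to an error of this order, uniform in $\phi$,
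$$(1-\eta)\,\E Z=c_\eta+\eta\Lambda(\phi)-\int_0^1w(\theta)R(\theta,0)\,d\theta.$$
The last integral is at most $2\eta^{3/2}$ by \eqref{eq:R}, and $J\leq4/3$. This gives the uniform bound.

To find the limit, fix $\omega>0$. Let $y_1,\dots,y_m$ be the points where $\phi$ has jumps $D_j\geq\omega$. By compactness, for small $\eta$ and $\theta\notin\bigcup_j[y_j,y_j+\sqrt\eta]$ we have $\phi(\theta)-\phi(\theta-\sqrt\eta)\leq2\omega$. For these $\theta$ only $t\leq\sqrt{2\omega\eta}$ matters, so as in \eqref{eq:R} they contribute at most $2\sqrt{2\omega}\,\eta^{3/2}$.

For $0<y_j<1$ and $\theta=y_j+\lambda\sqrt\eta$ with $0<\lambda\leq1$, the ratio $R(\theta,0)/\eta$ converges boundedly to $(D_j-\lambda^2)_+$. Its integral over $\lambda$ is $\frac23D_j^{3/2}$. Jumps at $0$ and $1$ contribute nothing in the limit, since $w(0)=0$ and $\theta\leq1$. Jumps smaller than $\omega$ account for at most $\frac43\sqrt\omega$ of $J(\phi)$. Letting $\eta\to0$ and then $\omega\to0$ completes the proof.
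\end{proof}

\subsection{A Seed That Smooths a Response}
Consider agents $p,q$ with inputs $u_p=t+az_q$ and $u_q=z_p$, where $t\geq0$. Let $\Psi_1(t)$ be the terminal opinion of $p$ when $q$ is seeded, and $\Psi_0(t)$ its terminal opinion when neither is. Both functions are nondecreasing.

\begin{lemma}\label{lem:pair}
For small enough $a\in(0,1/4)$ there are functions $V_0,V_1$ of $(\tau_p,\tau_q)$ with $\E V_0<\E V_1$ such that:
\begin{enumerate}[label=\roman*)]
\item $\int_0^{1-2a}\Psi_1'(t)\,dt=V_1$, where $\Psi_1'$ is the almost everywhere derivative;
\item $\Psi_0$ takes values in a set of measure $V_0$ obtained by removing at most two open intervals from $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Psi_1(t)=f(t+a,\tau_p)$, we have $V_1=\eps\sqrt{(\tau_p-a)_+}-\eps\sqrt{(\tau_p-1+a)_+}$, and
$$\E V_1=\tfrac23\eps\big((1-a)^{3/2}-a^{3/2}\big)\geq\tfrac23\eps-2\eps a.$$

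The function $\Psi_0$ omits $(\eps\sqrt{\tau_p},1)$. Let $d:=\sqrt{\tau_p}-\tau_q/\eps$. If $d\geq\sqrt a$, we claim that it also omits $(\tau_q,\tau_q+\eps a/(4d))$, which lies inside $[0,\eps\sqrt{\tau_p}]$. Suppose $\Psi_0(t)>\tau_q$. Then $(z_p,z_q)=(\tau_q,\eps\sqrt{\tau_q})$ is not closed, and the violated condition must be that of $p$. As $f(\tau_p-d^2,\tau_p)=\tau_q$ and $\eps<1/2$, this gives $t+a/2>\tau_p-d^2$. Moreover $q$ is active, so
\begin{align*}
\Psi_0(t)=f(t+a,\tau_p)&\geq\tau_q+\eps\big(d-\sqrt{d^2-a/2}\big)\\
&\geq\tau_q+\eps a/(4d).
\end{align*}
We can thus take $V_0=\eps\sqrt{\tau_p}-\frac{\eps a}{4d}\Ind(d\geq\sqrt a)$. Given $\tau_p$, the variable $d$ has density $\eps$ on $(0,\sqrt{\tau_p})$, and $\Prob(\sqrt{\tau_p}\geq1/2)=3/4$. Hence
$$\E V_0\leq\tfrac23\eps-\tfrac3{16}\eps^2a\log\frac1{2\sqrt a},$$
which is below $\E V_1$ for small $a$.
\end{proof}

\subsection{A Five-Agent Module and Its Amplification}
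Fix $a$ as in Lemma~\ref{lem:pair}, and let $0<\delta\leq a$ and $0<\eta<1/2$. A \textit{module} with external signal $x\in[0,1]$ has five agents with inputs
\begin{equation}\label{eq:module}
\begin{aligned}
u_h&=\beta+\tfrac\eta2(z_p+\sqrt\delta\,z_s),& u_r&=z_h,\\
u_p&=\alpha+\delta z_r+az_q,& u_q&=z_p,\\
u_s&=\tfrac12(z_r+x).
\end{aligned}
\end{equation}
Here $\alpha$ and $\beta$ are uniform on $[0,1-2a]$ and $[0,1-\eta]$, independent of each other and of the thresholds. The signal of $h$ passes through $r$ and returns along two branches, one through $p$ and one through $s$. Let $\Phi_j(x):=\E\bar z_h$, where $q$ is the only seed if $j=1$ and there is no seed if $j=0$.

\begin{lemma}\label{lem:module}
The functions $\Phi_0,\Phi_1$ are nondecreasing and continuous. For suitable $\delta$ and $\eta$,
$$\Phi_1(1)-\Phi_1(0)>\Phi_0(1)-\Phi_0(0).$$
\end{lemma}
\begin{proof}
When $z_h$ is held at $\eps y$, the terminal values of $z_p$ and $\sqrt\delta z_s$ are
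\begin{align*}
P_j(y)&:=\Psi_j\big(\alpha+\delta f(\eps y,\tau_r)\big),\\
Q_x(y)&:=\sqrt\delta\,f\big(\tfrac12(f(\eps y,\tau_r)+x),\tau_s\big).
\end{align*}
By Proposition~\ref{prop:fix}, $\bar z_h$ is the variable $Z$ of Lemma~\ref{lem:hub} for $\phi_{jx}:=(P_j+Q_x)/2$, which is independent of $(\beta,\tau_h)$.

Monotonicity in $x$ is immediate. By \eqref{eq:shift}, replacing $(x,\tau_s)$ by $(x+2c,\tau_s+c)$ raises $\bar z_h$ no more than replacing $\beta$ by $\beta+\sqrt c$. These shifts change the laws of $\tau_s$ and $\beta$ by at most $c$ and $2\sqrt c$ in total variation. So $\Phi_j(x+2c)\leq\Phi_j(x)+c+2\sqrt c$, which gives continuity.

\textit{Step 1: reduction to a common jump.} For quantities indexed by $j,x\in\{0,1\}$, write $\partial X:=X_{11}-X_{10}-X_{01}+X_{00}$. We need $\partial\Phi>0$. Since $\partial\phi=0$, Lemma~\ref{lem:hub} and dominated convergence give
$$\lim_{\eta\to0}\eta^{-3/2}\partial\Phi=-\E\,\partial J(\phi).$$
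A point contributes to $\partial J(\phi)$ only if some $P_j$ and some $Q_x$ both jump there. If $\tau_r<\eps$, agent $r$ jumps from $\rho:=\eps\sqrt{\tau_r}$ to $1$ at $y_r:=\tau_r/\eps$. Any other jump of $Q_x$ requires $f(\eps y,\tau_r)+x=2\tau_s$. Almost surely this fails at every jump of $P_j$, because those form a countable set independent of $\tau_s$. So only $y_r$ contributes. The jumps of $P_j$ and $Q_x$ there are almost surely $D_j$ and $\sqrt\delta\kappa_x$, where
\begin{align*}
D_j&:=\Psi_j(\alpha+\delta)-\Psi_j(\alpha+\delta\rho),\\
\kappa_x&:=f\big(\tfrac{1+x}2,\tau_s\big)-f\big(\tfrac{\rho+x}2,\tau_s\big).
\end{align*}

Each term of $\partial J(\phi)$ involves only one of $\kappa_0,\kappa_1$. We may therefore evaluate $\kappa_1$ at $\tau_s+\frac12$ modulo $1$ without changing the expectation. Then $\kappa_1\leq\kappa_0$ for $\tau_s<1/2$ by \eqref{eq:shift}, and $\kappa_1=0<\kappa_0$ for $\tau_s>1/2$. With $M:=\frac23\,2^{-3/2}w(y_r)\Ind(\tau_r<\eps)$, we obtain
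$$-\E\,\partial J(\phi)=\E[M(W_1-W_0)],$$
where
\begin{align}
W_j&:=\Big[(D_j+t)^{3/2}-t^{3/2}\Big]_{t=\sqrt\delta\kappa_1}^{t=\sqrt\delta\kappa_0}\notag\\
&\phantom{:}=\frac32\,\delta^{1/4}D_j\int_{\kappa_1}^{\kappa_0}\frac{dt}{\sqrt{t+D_j/\sqrt\delta}+\sqrt t}.\label{eq:W}
\end{align}
Put $\nu:=\frac32(1-\rho)(\sqrt{\kappa_0}-\sqrt{\kappa_1})\geq0$. The pair $(M,\nu)$ is independent of $(\alpha,\tau_p,\tau_q)$, and $\E[M\nu]>0$.

\textit{Step 2: $q$ seeded.} As $\delta\to0$, almost surely $D_1/\delta\to(1-\rho)\Psi_1'(\alpha)$. By \eqref{eq:W}, $\delta^{-5/4}W_1\to\nu\Psi_1'(\alpha)$. Fatou's lemma and Lemma~\ref{lem:pair} give
$$\liminf_{\delta\to0}\delta^{-5/4}\E[MW_1]\geq\frac{\E[M\nu]\,\E V_1}{1-2a}.$$

\textit{Step 3: $q$ not seeded.} By \eqref{eq:W} and $D_0\leq1$,
$$W_0\leq\tfrac32\min\big\{\delta^{1/4}D_0(\sqrt{\kappa_0}-\sqrt{\kappa_1}),\ \sqrt\delta\big\}.$$
Fix the thresholds. Collapsing the omitted intervals of Lemma~\ref{lem:pair} to points turns $\Psi_0$ into a nondecreasing function $\tilde\Psi$ with values in $[0,V_0]$. Outside a set of $\alpha$ of measure at most $2\delta$, the function $\Psi_0$ crosses neither interval between $\alpha+\delta\rho$ and $\alpha+\delta$. For such $\alpha$ we have $D_0=\tilde\Psi(\alpha+\delta)-\tilde\Psi(\alpha+\delta\rho)$, and the integral of this difference is at most $\delta(1-\rho)V_0$. Using the second bound on the exceptional set,
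$$\int_0^{1-2a}W_0\,d\alpha\leq\delta^{5/4}\nu V_0+3\delta^{3/2}.$$
Consequently,
$$\limsup_{\delta\to0}\delta^{-5/4}\E[MW_0]\leq\frac{\E[M\nu]\,\E V_0}{1-2a}.$$
Since $\E V_0<\E V_1$, we can fix $\delta$ with $\E[M(W_1-W_0)]>0$. Step 1 then gives $\partial\Phi>0$ for small $\eta$.
\end{proof}

Seeding $q$ thus increases the gain from $x$ to $h$. Placing modules in series compounds the increase.

\begin{theorem}\label{thm:fb}
Let the thresholds be uniform. For every admissible $(k,\gamma)$ and every $K\geq1$, there are a normalized, strongly connected network, seed sets $\idx\subset\jdx$ and an agent $v\notin\jdx$ such that
$$\sN(v\mid\jdx)>K\,\sN(v\mid\idx)>0.$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:module}, there is $\xi\in(0,1/2)$ for which $\Gamma_1>\Gamma_0\geq0$, where
\begin{align*}
\Gamma_1&:=\tfrac{\xi}{1-\xi}\big(\Phi_1(1-\xi)-\Phi_1(\xi)\big),\\
\Gamma_0&:=\tfrac{\xi}{1-\xi}\big(\Phi_0(1)-\Phi_0(0)\big).
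\end{align*}
Take an agent $v=h_0$ with constant input $1/2$, followed by $L$ independent modules. Module $l$ receives the signal $x_l=(1-\xi)U_l+\xi z_{h_{l-1}}$, where the $U_l$ are independent and uniform on $[0,1]$. Realize all constant inputs as edges from one further agent $o$. By \eqref{eq:module}, the network is normalized. Let $\idx=\idx_0:=\{o\}$ and $\jdx=\idx_1:=\{o,q_1,\dots,q_L\}$.

No module affects an earlier one. Under either $\idx_j$ or $\idx_j\cup\{v\}$, the mean of $\bar z_{h_l}$ given $\bar z_{h_{l-1}}=z$ is therefore
$$\Theta_j(z):=\frac1{1-\xi}\int_{\xi z}^{1-\xi+\xi z}\Phi_j(x)\,dx.$$
On $[0,1]$ we have $\Theta_1'\geq\Gamma_1$ and $\Theta_0'\leq\Gamma_0$. Let $X_{jl}\geq0$ be the increase in $\bar z_{h_l}$ when $v$ is added to $\idx_j$, with the same thresholds and weights. Then $\E X_{j0}=c:=\E[1-f(\frac12,\tau_v)]>0$, and induction gives
$$\E X_{1L}\geq c\,\Gamma_1^L,\qquad\E X_{0L}\leq c\,\Gamma_0^L.$$
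Choose $L$ with $\E[X_{1L}-KX_{0L}]>0$. Then fix values of the random weights for which this inequality holds with the expectation over thresholds only.

Attach $N$ new agents, each with a single incoming edge of weight $1$ from $h_L$. Each activates with probability $\E\bar z_{h_L}$, so
$$0\leq\sN(v\mid\idx_j)-N\,\E X_{jL}\leq5L+1.$$
For large $N$ this gives the first inequality. The second holds because $v$ is inactive under $\idx$ with probability $1/2$. Finally, add an edge of weight $1/n$ from every other agent to $o$. This changes none of the four cascades, since $o$ is always seeded. It makes the network strongly connected, since $o$ reaches every agent.
\end{proof}

The proof takes its small parameters in the order $a,\delta,\eta,\xi$ and produces very large networks, which depend on $\eps$. It rules out a general inequality, but says nothing about how common violations are.

\section{What Survives on Every Network}\label{sec:all}
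For a network of given size, weak coupling keeps $\sN$ close to the submodular function $\sL$. The sufficient bound on $\gamma$ for exact equality of cascades in \cite[Thm.~2]{source} is proportional to the square of the smallest gap between a threshold and an attainable input below it. That gap can be exponentially small, for instance if an agent has incoming weights $2^{-1},\dots,2^{-(n-1)}$. Agreement in expectation needs far less.

The proof reveals thresholds only as needed, as in \cite{mr}. It then bounds a drift by a variance, in the spirit of the influence bound for monotone Boolean functions in \cite{os}.

\begin{theorem}\label{thm:all}
Let the thresholds be uniform.

(a) For every normalized network and every seed set,
$$0\leq\frac{\sN(\idx)-\sL(\idx)}n\leq\eps\sqrt n\,\big(4+2\sqrt{\log n}\big).$$

(b) For every $n\geq10$ there are a normalized symmetric network and a seed set with
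$$\frac{\sL(\idx)}n\leq\frac{30}{\eps\sqrt n},\qquad\frac{\sN(\idx)}n\geq\frac38.$$
\end{theorem}
\begin{proof}
(a) The lower bound follows from $C_{LTM}\subseteq C_{NOD}$ \cite[Thm.~1]{source}. For the upper bound, fix an agent $v$.

\textit{Step 1: a value function.} A \textit{state} $(C,\bx,\bw)$ has $x_i=1$ for $i\in C$, while $0\leq x_i\leq1/2$ and $0\leq w_i\leq(A\bx)_i$ with $w_i<1$ for $i\notin C$. Consider the binary cascade from $C$ in which each $i\notin C$ has an independent threshold uniform on $[w_i,1]$, emits $x_i$ while inactive, and emits $1$ once active. Let $H(C,\bx,\bw)$ be the probability that $v$ ends up active.

After rescaling thresholds, this is a normalized LTM with a single seed, which we call the root. In Proposition~\ref{prop:live}, agent $j\notin C$ points to the root and to $i\notin C$ with respective probabilities
$$\frac{(A\bx)_j-w_j}{1-w_j},\qquad\frac{A_{ji}(1-x_i)}{1-w_j}.$$
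Let $\pi_i$ be the increase in $H$ when $i$ is moved into $C$. It is the probability that the path from $v$ visits $i$ and misses the root. Raising $x_i$ by $d$ amounts to redirecting each pointer into $i$ to the root, independently with probability $d/(1-x_i)\leq2d$. The path from $v$, stopped at its first repetition, uses at most two pointers into $i$. Hence
\begin{equation}\label{eq:raise}
0\leq H(C,\bx+d\ones_{\{i\}},\bw)-H(C,\bx,\bw)\leq4d\,\pi_i.
\end{equation}

\textit{Step 2: an exploration.} Let $\ell(u):=\sqrt{\max(u,1/n)}$. Start with $C=\idx$, $\bw=0$ and $x_i=\eps\ell(0)$ outside $\idx$. Applying \eqref{eq:raise} at most $n$ times, the initial value satisfies
$$H_0\leq\Prob(v\in C_{LTM}(\idx))+4\eps\sqrt n.$$
Visit the agents cyclically forever. On visiting $i\notin C$, let $w'=(A\bx)_i$. If $\tau_i<w'$, move $i$ into $C$. Otherwise set $w_i=w'$ and then $x_i=\eps\ell(w')$. Given the history, the thresholds outside $C$ are independent and uniform on $[w_i,1]$.

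The state is nondecreasing. In the limit, each $i\notin C$ has $w_i=(A\bx)_i\leq\tau_i$ and $x_i\geq\eps\sqrt{w_i}$. By \eqref{eq:bounds} the limiting $\bx$ is closed, so the limiting $C$ contains $C_{NOD}(\idx)$. If $H_t$ is the value after $t$ visits, it follows that
$$\Prob(v\in C_{NOD}(\idx))\leq\sup_t\E H_t.$$

\textit{Step 3: drift and variance.} Condition on the history before a visit to $i\notin C$, and write $\E_t$ for this expectation. Activation has probability $\lambda=(w'-w_i)/(1-w_i)\geq w'-w_i$. Let $H^+$ be the value after activation. Let $H^-$ be the value after setting $w_i=w'$, before $x_i$ is raised (take $H^-=H^+$ if $\lambda=1$). Then $H_t=\lambda H^++(1-\lambda)H^-$. Define
$$Y_t:=\lambda(1-\lambda)(H^+-H^-)^2,\qquad e_t:=\int_{w_i}^{w'}\ell'(u)^2\,du,$$
and set both to zero on visits to active agents. By Cauchy--Schwarz, $\ell(w')-\ell(w_i)\leq\sqrt{\lambda e_t}$. The two sides of \eqref{eq:raise} now give
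$$\E_tH_{t+1}^2\geq H_t^2+Y_t,\qquad\E_tH_{t+1}\leq H_t+4\eps\sqrt{Y_te_t}.$$
The first inequality implies $\sum_t\E Y_t\leq1$. Also $\sum_te_t\leq n\int_0^1\ell'(u)^2du=\frac n4\log n$. A second use of Cauchy--Schwarz yields $\E H_t\leq H_0+2\eps\sqrt{n\log n}$ for all $t$. Averaging over $v$ proves (a).

(b) Put $c=\eps/10$ and $A_{ij}=(1-c)/n$ for $i\neq j$, and take $m=\lceil2\sqrt n\rceil\leq3\sqrt n$ seeds. By Proposition~\ref{prop:live}, each non-seed $i$ satisfies $\Prob(i\in C_{LTM})\leq\sum_jA_{ij}\Prob(j\in C_{LTM})$. So $\sL\leq m+(1-c)\sL$, which gives the first bound.

Let $C'$ be the LTM cascade with the same seeds and thresholds but weights $1/n$. At step $t$, a pointer path hits a seed with probability $m/n$, and stops or repeats with probability $t/n$. Therefore
$$\Prob(i\notin C')\leq\sum_{t\geq1}\Big(1-\frac mn\Big)^{t-1}\frac tn=\frac n{m^2}\leq\frac14.$$
Suppose that the fraction $y:=|C_{NOD}|/n$ is at most $1/2$. By \eqref{eq:bounds}, every inactive agent has opinion at least $5c(1-c)y$. Each inactive agent hears at least $n/2-1\geq2n/5$ others of this kind. Its input is thus at least
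$$(1-c)y+2c(1-c)^2y\geq y,$$
since $c<1/20$. Its threshold is then at least $y$, so the LTM with weights $1/n$ never leaves $C_{NOD}$, and $C'\subseteq C_{NOD}$. Whether or not $y\leq1/2$, we conclude that $|C_{NOD}|\geq|C'|/2$. Taking expectations gives $\sN\geq3n/8$.
\end{proof}

In particular, let $\gamma/k=o(1/(n\log n))$, with uniform thresholds and normalized weights. Seeds chosen greedily for the LTM then attain $1-1/e$ of the NOD optimum up to an additive $o(n)$, on every network.

\section{Conclusion}\label{sec:con}
Whether the NOD relaxation inherits diminishing returns from the LTM depends on the topology. On acyclic networks, averaging over thresholds with concave distribution functions offsets the convexity of the fold at every admissible coupling. With feedback, even uniform thresholds allow marginal values to grow by an unbounded factor. For uniform thresholds and normalized weights, the expected active fractions of the two models still agree asymptotically on all networks until $\gamma/k$ reaches order $1/n$, up to a logarithm.

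Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:all} is needed. Also, Theorem~\ref{thm:fb} removes the usual proof of the greedy guarantee but does not show that greedy seeding performs badly, so the approximability of $\sN$ on general networks at fixed coupling is undetermined.

\end{document}
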